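\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{A short proof of the deviation bound for Huber volatility proxies: A Winsorization perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ranking of volatility forecasts can be trusted only if the errors of the volatility proxy average out over the evaluation period. The main theorem of Wang, An and Zhu (2021) states that they do so at a sub-Gaussian rate for an exponentially weighted Huber proxy, even when returns have only four moments. Its proof rests on a Bernstein inequality for dependent data and a perturbation analysis of strongly convex losses. We give a short proof that needs neither. We bound each Huber proxy by a sum Winsorized at fixed levels, collect the terms that involve the same return, and apply the exponential Markov inequality to a sum of independent variables. The strong convexity assumption disappears and the constant becomes explicit. One smoothness term in the original bound is misstated. We prove the theorem with this term corrected, show by example that a correction is necessary, and show that the term can be deleted when the kurtosis of the returns is bounded away from one.
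\end{abstract}

\section{Introduction}

Volatility is never observed, so a volatility forecast has to be scored against a proxy. \citet{Patton} characterized the losses for which an unbiased proxy ranks forecasts correctly in expectation. Over a finite period of $T$ days the random error of the proxy also matters, particularly when returns are heavy-tailed. \citet{WAZ}, hereafter WAZ, address this with a Huber estimator computed on a rolling, exponentially weighted window, whose truncation level grows with $T$. Their main result, Theorem 5, bounds the time average of the relative errors of this proxy by a multiple of $\sqrt{z/T}$ plus smoothness terms, with probability at least $1-2e^{-z}$.

Two things make such a bound difficult: the proxy has no closed form, and neighboring windows share most of their data. WAZ treat the proxies as a dependent time series. They localize each proxy by a pointwise deviation bound, assume that the Huber loss is strongly convex there, and use a perturbation lemma to estimate the functional dependence coefficients. They then invoke a nonstationary extension of the Bernstein inequality of \citet{Zhang}, and finish with a separate analysis of the bias of the implicit estimator. We know of no other proof. The concentration tool has since been developed by \citet{LiuZhang} for linear processes and by \citet{Xu} for nonstationary ones. For nonlinear processes its proof uses a recursive blocking construction, and its constants depend on how fast the dependence decays.

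Our argument removes both difficulties at once. A Huber estimator is a mean Winsorized around the estimate itself, and moving the Winsorization interval upward can only increase that mean. Except on a rare event, the estimator is therefore below a sum Winsorized at \emph{fixed} levels. Each term of this sum involves a single return. After adding over the windows and regrouping by returns, we are left with independent summands whose means can be bounded directly. The proof consists of three lemmas of a few lines each and one page that combines them. It quotes no result beyond Markov's inequality.

The ingredients have clear precedents. The link with Winsorizing is due to \citet{Huber}. Replacing random truncation levels by fixed ones through monotonicity is how \citet[Section 2.1]{LM} analyze the trimmed mean. Locating the root of a monotone score, and using logarithmic envelopes to obtain exponential moments from a variance, are devices of \citet{Catoni}, applied to the Huber loss by \citet{FLW}. Regrouping moving averages by innovations is standard for linear processes \citep{PS}. For a single sample, Huber estimators have also been compared with sums through Bahadur representations \citep{Zhou} and influence functions \citep{Mathieu}. What we add is a pathwise comparison that loses no constant factor and can therefore be summed over overlapping windows, together with a logarithmic bound on the total influence of one return.

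The statement in WAZ needs one correction. Its last term lacks an absolute value and a division by the truncation level, although that division is present in the computation from which the term arises. As printed, the inequality is false. We prove the corrected inequality for the same estimator, with the same rate and probability, under three of the four original conditions. If the returns have kurtosis at least that of a Gaussian, we prove it with the term in question deleted.

Section \ref{sec2} recalls why the average proxy error governs forecast comparison. Section \ref{sec3} states the deviation bounds, Section \ref{sec4} explains the correction, and Section \ref{sec5} discusses the scope of the argument. The appendix contains all proofs.

\section{Evaluation of forecasts through a proxy}\label{sec2}

Let $X_t$ be independent returns with variances $\sigma_t^2$. Two predictors $h_{1t}$ and $h_{2t}$ are computed from the returns before time $t$, and a proxy $\hat\sigma_t^2$ is measurable with respect to $\mathcal G_t=\sigma(X_s:s\ge t)$. The losses of \citet{Patton}, which include squared error and quasi-likelihood, have the form $L(\sigma^2,h)=f(h)+B(\sigma^2)+\varphi(h)\sigma^2$. Assuming that the expectations exist, put
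\[
\eta_t=\EE\{L(\sigma_t^2,h_{2t})-L(\sigma_t^2,h_{1t})\},\qquad q_t=\sigma_t^2\,\EE\{\varphi(h_{1t})-\varphi(h_{2t})\}.
\]
As WAZ observe, the predictors are independent of $\mathcal G_t$, and so
\begin{equation}\label{eq:R}
\frac1T\sum_{t=1}^T\EE\{L(\hat\sigma_t^2,h_{2t})-L(\hat\sigma_t^2,h_{1t})\mid\mathcal G_t\}=\frac1T\sum_{t=1}^T\eta_t-R,
\qquad
R:=\frac1T\sum_{t=1}^T\Big(\frac{\hat\sigma_t^2}{\sigma_t^2}-1\Big)q_t .
\end{equation}
The better predictor keeps its lead in conditional risk as long as $R$ is smaller than its average advantage. We therefore seek an upper bound for $R$ when the $q_t$ are arbitrary deterministic numbers, of either sign, with $|q_t|\le Q$.

\section{Robust volatility proxies}\label{sec3}

\subsection{Problem setup}

We use the model of WAZ.

\begin{assumption}\label{as1}
The volatilities $\sigma_s>0$ are given. The returns $X_s$ are independent, with $\EE X_s=0$, $\EE X_s^2=\sigma_s^2$ and $\kappa_s:=\Var(X_s^2)<\infty$.
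\end{assumption}

Throughout, $t$ ranges over $\{1,\dots,T\}$ and $s$ over $\{1,\dots,T+m\}$. For a decay rate $\lambda\in(0,1]$, let
\[
w_{s,t}=\frac{\lambda^{s-t}}{1+\lambda+\dots+\lambda^m}\quad\text{if } t\le s\le t+m,\qquad w_{s,t}=0\quad\text{otherwise}.
\]
The effective sample size, written $n^\dagger_{\rm eff}$ in WAZ, is $n=1/\sum_s w_{s,t}^2$. The smoothness and moment parameters are
\begin{gather*}
\delta_{0,t}=\sum_s w_{s,t}(\sigma_s^2-\sigma_t^2),\qquad
\delta_{1,t}=\sum_s w_{s,t}^2(\sigma_s^2-\sigma_t^2)^2,\\
\kappa_t^\dagger=n\sum_s w_{s,t}^2\kappa_s,\qquad
K=\max_t\max_{t\le s\le t+m}\frac{\kappa_s}{\sigma_t^4}.
\end{gather*}
Thus $\kappa_t^\dagger\le K\sigma_t^4$. We take $\kappa_t^\dagger>0$, as the conditions of WAZ implicitly do.

\subsection{Exponentially weighted Huber proxy}

Let $\ell_\tau(x)$ equal $x^2/2$ for $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. Given $z>0$, the Huber proxy $\hat\sigma_t^2$ is any measurable minimizer of
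\[
\mathcal L_t(\theta)=\sum_{s=t}^{t+m}w_{s,t}\,\ell_{c_t/w_{s,t}}(X_s^2-\theta),\qquad c_t=\frac1n\sqrt{\frac{\kappa_t^\dagger T}{z}} .
\]
Writing $\psi(a)=\max\{-1,\min(a,1)\}$, the first-order condition reads
\begin{equation}\label{eq:score}
\sum_s\psi\Big(\frac{w_{s,t}(X_s^2-\hat\sigma_t^2)}{c_t}\Big)=0 .
\end{equation}
Theorem 5 of WAZ assumes that, for some $c>0$ and all $t$,
\begin{enumerate}
\item[(C1)] $2|\delta_{0,t}|/\sqrt{\kappa_t^\dagger}+4n\delta_{1,t}/(\kappa_t^\dagger\sqrt T)\le c$;
\item[(C2)] $n\ge 2c^{-1}\{1+(\log 2T)/z\}\sqrt T$;
\item[(C3)] $\sqrt T\ge16cz$ and $T\ge16z$;
\item[(C4)] $\mathcal L_t$ is $\alpha$-strongly convex on the interval $|\theta-\sigma_t^2|<(2c+2)\sqrt{\kappa_t^\dagger z}$.
\end{enumerate}

\subsection{Average deviation of the proxies}

Our first theorem is Theorem 5 of WAZ, with its last term corrected and with (C4) removed.

\begin{thm}\label{thm1}
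Let Assumption \ref{as1} and {\rm(C1)--(C3)} hold, and let $\max_t|q_t|\le Q$. With probability at least $1-2e^{-z}$, the Huber proxy satisfies
\begin{equation}\label{eq:main}
R\le 5Q\sqrt{\frac{Kz}{T}}+\frac1T\sum_t\frac{\delta_{0,t}q_t}{\sigma_t^2}+\frac1{2T}\sum_t\frac{\delta_{1,t}|q_t|}{c_t\sigma_t^2}.
\end{equation}
\end{thm}

\begin{rem}
The constant involves only central fourth moments, which is the advantage that WAZ claim for the Huber proxy. It does not depend on $m$, $\lambda$ or $c$. We may therefore take $c=\sqrt T/(16z)$, for which {\rm(C2)} becomes $n\ge32(z+\log 2T)$. When $z=\log T$, an effective sample size of order $\log T$ is enough.
\end{rem}

\begin{rem}\label{rem:absorb}
To calibrate the truncation level, WAZ assume in their Theorem 2 that $n\delta_{1,t}\le A\kappa_t^\dagger$ for a constant $A$. In that case the last term of \eqref{eq:main} is at most $(A/2)Q\sqrt{Kz/T}$ and merges with the first.
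\end{rem}

The last term is in fact needed only when some squared return is nearly deterministic.

\begin{thm}\label{thm2}
In the setting of Theorem \ref{thm1}, suppose that $\EE X_s^4\ge(1+\gamma)\sigma_s^4$ for all $s$ and some $\gamma>0$. With probability at least $1-2e^{-z}$,
\[
R\le\Big(5+\frac5{2\gamma}\Big)Q\sqrt{\frac{Kz}{T}}+\frac1T\sum_t\frac{\delta_{0,t}q_t}{\sigma_t^2}.
\]
\end{thm}

For returns with kurtosis at least $3$, the numerical constant is $6.25$.

The argument also covers the clipped moving average in Theorem 4 of WAZ, for which no side conditions turn out to be necessary. Define $\tilde\kappa_t^\dagger$, $\tilde K$ and $\tilde c_t$ like $\kappa_t^\dagger$, $K$ and $c_t$, with $\EE X_s^4$ in place of $\kappa_s$.

\begin{thm}\label{thm3}
Let $\tilde R$ be the average error in \eqref{eq:R} for the proxy $\sum_s\min(w_{s,t}X_s^2,\tilde c_t)$. Under Assumption \ref{as1}, for any $z>0$ and $\max_t|q_t|\le Q$, with probability at least $1-e^{-z}$,
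\[
\tilde R\le5Q\sqrt{\frac{\tilde Kz}{T}}+\frac1T\sum_t\frac{\delta_{0,t}q_t}{\sigma_t^2}.
\]
\end{thm}

\section{The smoothness term}\label{sec4}

The conclusion printed in Theorem 5 of WAZ is that, with probability at least $1-2e^{-z}$,
\begin{equation}\label{eq:printed}
R\le CQ\sqrt{\frac zT}+\frac1T\sum_t\frac{(\delta_{0,t}+4\delta_{1,t})q_t}{\sigma_t^2},
\end{equation}
where $C$ depends on $K$ and $\alpha$. The ratio $\delta_{1,t}/\sigma_t^2$ changes with the unit in which returns are measured, while $R$, $K$ and (C1)--(C4) do not. The slip occurs in the last display of their proof, where the terms $4w_{s,t}^2(\sigma_s^2-\sigma_t^2)^2/c_t$ are summed to $4\delta_{1,t}$ instead of $4\delta_{1,t}/c_t$. Moreover, a bound on the truncation bias has to be multiplied by $|q_t|$ rather than $q_t$. With these repairs their term is eight times the last term of \eqref{eq:main}, so Theorem \ref{thm1} implies the repaired statement. The next result shows that no argument can give \eqref{eq:printed} itself.

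\begin{prop}\label{prop1}
For each $q\in\{-1,1\}$ there is a sequence of models with $T\to\infty$, $z=1$, $q_t\equiv q$ and $K\le1$ with the following properties.
\begin{enumerate}
\item Assumption \ref{as1} and {\rm(C1)--(C3)} hold, and {\rm(C4)} holds with $\alpha=1/2$ for every realization.
\item For any fixed $C$, the probability of \eqref{eq:printed} tends to zero, even if $4\delta_{1,t}q_t$ is replaced by $4\delta_{1,t}|q_t|$.
\item When $q=-1$, the parameters $K$ and $c$ are constant along the sequence, and the probability of \eqref{eq:main} tends to zero if the factor $1/2$ in its last term is replaced by a constant less than $1/4$.
\end{enumerate}
\end{prop}

\begin{rem}
For $q_t\ge0$, our results give \eqref{eq:printed} exactly as printed in three situations: when all $c_t\ge1/8$, with $C=5\sqrt K$; under the assumption of Remark \ref{rem:absorb}, with $C=(5+A/2)\sqrt K$; and when all kurtoses are at least $3$, with $C=6.25\sqrt K$. The same holds for arbitrary signs once $4\delta_{1,t}q_t$ is read as $4\delta_{1,t}|q_t|$.
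\end{rem}

\section{Discussions}\label{sec5}

The dependence among rolling Huber proxies comes entirely from shared observations. Once each proxy is bounded by an additive function of those observations, exchanging two sums removes the dependence. Exponential weighting enters only through Lemma \ref{lem3}, so Theorems \ref{thm1}--\ref{thm3} extend to other weights that satisfy its conclusions.

Two restrictions are inherited from the theorem of WAZ. The level $c_t$ is defined through the population moment $\kappa_t^\dagger$, whereas in practice it is estimated. Also, the returns are independent given the volatilities, which excludes GARCH-type feedback. We have not addressed either restriction.

\appendix
\section{Proofs}

Let $g(a)=\max\{-1/2,\min(a,3/2)\}$. Since $a+a^2/2\ge\max(a,-1/2)$, and since $g$ is $1$-Lipschitz with a range of length $2$,
\begin{equation}\label{eq:g}
g(a)\le a+a^2/2,\qquad |g(a)-g(b)|\le\min(|a-b|,2).
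\end{equation}

\begin{lem}\label{lem1}
Let $0\le w_s\le2/n$ with $\sum_sw_s=1$, and suppose that $\sum_s\psi(a_s-w_su)=0$. If $U:=\sum_sg(a_s)<n/4$, then $u\le U$.
\end{lem}

\begin{proof}[{\bf Proof of Lemma \ref{lem1}}]
The number $\psi(a-b)+b$ is the point of $[b-1,b+1]$ nearest to $a$. It is nondecreasing in $b$, and so is at most $g(a)$ when $b\le1/2$. Put $v=\min(u,n/4)$. Since $v\le u$ and $w_sv\le1/2$,
\[
0\le\sum_s\psi(a_s-w_sv)\le\sum_s\{g(a_s)-w_sv\}=U-v .
\]
Thus $v\le U<n/4$, which forces $v=u$.
\end{proof}

\begin{lem}\label{lem2}
Let $D_s$ be finitely many independent random variables with $|D_s|\le\log(1+x_s)$, where the $x_s\ge0$ are square-integrable random variables. For $y>0$, with probability at least $1-e^{-y}$,
\[
\sum_s(D_s-\EE D_s)\le y+\frac12\sum_s\EE x_s^2 .
\]
\end{lem}

\begin{proof}[{\bf Proof of Lemma \ref{lem2}}]
If $|d|\le\log(1+x)$, then
\[
e^d-1-d\le e^{|d|}-1-|d|\le x-\log(1+x)\le x^2/2 .
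\]
Hence $\EE e^{D_s}\le\exp(\EE D_s+\EE x_s^2/2)$. Multiply over $s$ and apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem3}
Let $p_s=\sum_tw_{s,t}$. Then $w_{s,t}\le2/n$, $\sum_sp_s^2\le T$, and for all $x\ge0$,
\[
H_s(x):=\sum_t\min(w_{s,t}x,\,2/n)\le3\log(1+p_sx).
\]
\end{lem}

\begin{proof}[{\bf Proof of Lemma \ref{lem3}}]
Let $S=\sum_{j=0}^m\lambda^j$ and $S'=\sum_{j=0}^m\lambda^{2j}$. Since $S'\le S\le(1+\lambda)S'$, we have $n=S^2/S'\in[S,2S]$, and so $w_{s,t}\le1/S\le2/n$. For fixed $s$, the nonzero $w_{s,t}$ form part of the progression $(\lambda^j/S)_{j=0}^m$. Hence $p_s\le1$ and $\sum_sp_s^2\le\sum_sp_s=T$. Moreover, any subcollection of these weights sums to at most $S\le n$ times its largest member. The function $H_s$ is piecewise linear, and its slope at $x$ is the sum of the weights smaller than $2/(nx)$. Therefore $H_s'(x)\le p_s$ and $xH_s'(x)\le2$, which gives $H_s'(x)\le3p_s/(1+p_sx)$. Integrate from $0$.
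\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
We may assume $Q>0$ and $z\ge1/4$, as the claim is otherwise trivial. Write $r=\sqrt{z/T}$, so that $nrc_t=\sqrt{\kappa_t^\dagger}$. Choose $\epsilon_t\in\{-1,1\}$ with $q_t=\epsilon_t|q_t|$, and set
\[
a_{s,t}=\frac{\epsilon_tw_{s,t}(X_s^2-\sigma_t^2)}{c_t},\qquad
U_t=\sum_sg(a_{s,t}),\qquad
G_{s,t}=g(a_{s,t})-g(\EE a_{s,t}).
\]
Note that $U_t-\EE U_t=\sum_s(G_{s,t}-\EE G_{s,t})$. We have $\sum_s(\EE a_{s,t})^2=\delta_{1,t}/c_t^2$ and $\sum_s\Var(a_{s,t})=\kappa_t^\dagger/(nc_t^2)=nr^2$, so \eqref{eq:g} gives
\begin{equation}\label{eq:mean}
\EE U_t\le\frac{\epsilon_t\delta_{0,t}}{c_t}+\frac{\delta_{1,t}}{2c_t^2}+\frac{nr^2}2 .
\end{equation}
Condition (C3) says that $r^2\le1/16$ and $c\le\sqrt T/(16z)$. Inserting the latter into (C1) and (C2) yields
\begin{equation}\label{eq:cond}
\frac{|\delta_{0,t}|}{c_t}\le\frac n{32\sqrt z}\le\frac n{16},\qquad
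\frac{\delta_{1,t}}{c_t^2}\le\frac n{64},\qquad
z+\log T\le\frac n{32}.
\end{equation}

\medskip
\noindent\emph{Step 1: replacing each proxy by $U_t$.}
Fix $t$. By \eqref{eq:g} and the inequality $\min(x,2)/2\le\log(1+x)$, Lemma \ref{lem2} applies to $D_s=G_{s,t}/2$ with $x_s=|a_{s,t}-\EE a_{s,t}|$. Take $y=z+\log T$ and a union bound over $t$. With probability at least $1-e^{-z}$, for all $t$,
\[
U_t\le\EE U_t+2(z+\log T)+nr^2\le n\Big(\frac1{16}+\frac1{128}+\frac1{32}+\frac1{16}+\frac1{16}\Big)<\frac n4 .
\]
Since $\psi$ is odd, \eqref{eq:score} says that $u_t=\epsilon_t(\hat\sigma_t^2-\sigma_t^2)/c_t$ solves $\sum_s\psi(a_{s,t}-w_{s,t}u_t)=0$. On the above event, Lemma \ref{lem1} gives $u_t\le U_t$ for all $t$, and hence
\begin{equation}\label{eq:step1}
TR=\sum_t\beta_tu_t\le\sum_t\beta_tU_t,\qquad\text{where }\beta_t:=\frac{|q_t|c_t}{\sigma_t^2}\le\frac{Q\sqrt K}{nr}.
\end{equation}

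\medskip
\noindent\emph{Step 2: regrouping by returns.}
Let $\xi_s=|X_s^2-\sigma_s^2|/\sqrt{\kappa_s}$, with $\xi_s=0$ if $\kappa_s=0$, so that $\EE\xi_s^2\le1$. By \eqref{eq:g} and the definition of $K$,
\begin{equation}\label{eq:envelope}
|\beta_tG_{s,t}|\le\min\Big(\frac{Qw_{s,t}|X_s^2-\sigma_s^2|}{\sigma_t^2},\,2\beta_t\Big)\le\frac{Q\sqrt K}{r}\min\Big(w_{s,t}r\xi_s,\,\frac2n\Big).
\end{equation}
The variable
\[
D_s=\frac{r}{3Q\sqrt K}\sum_t\beta_tG_{s,t}
\]
is a function of $X_s$ alone, so the $D_s$ are independent. Lemma \ref{lem3} shows that $|D_s|\le\log(1+p_sr\xi_s)$ and $\sum_s\EE(p_sr\xi_s)^2\le r^2T=z$. By Lemma \ref{lem2} with $y=z$, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:step2}
\sum_t\beta_t(U_t-\EE U_t)\le\frac{3Q\sqrt K}{r}\cdot\frac{3z}2=\frac92\,Q\sqrt K\,rT .
\end{equation}
Finally, \eqref{eq:mean} and the bound on $\beta_t$ give
\begin{equation}\label{eq:bias}
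\beta_t\,\EE U_t\le\frac{\delta_{0,t}q_t}{\sigma_t^2}+\frac{\delta_{1,t}|q_t|}{2c_t\sigma_t^2}+\frac12\,Q\sqrt K\,r .
\end{equation}
With probability at least $1-2e^{-z}$ both \eqref{eq:step1} and \eqref{eq:step2} hold, and together with \eqref{eq:bias} they give \eqref{eq:main}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
We keep \eqref{eq:step1} and \eqref{eq:step2} and change only \eqref{eq:bias}. It is enough to show that
\begin{equation}\label{eq:mean2}
\EE U_t\le\frac{\epsilon_t\delta_{0,t}}{c_t}+\Big(1+\frac5\gamma\Big)\frac{nr^2}2 .
\end{equation}
Let $M=(n\sum_sw_{s,t}^2\sigma_s^4)^{1/2}$. The hypothesis says that $\kappa_s\ge\gamma\sigma_s^4$, so $M^2\le\kappa_t^\dagger/\gamma$.

If $\sigma_t^2\le2M$, then $n\delta_{1,t}\le M^2+\sigma_t^4\le5\kappa_t^\dagger/\gamma$. Thus $\delta_{1,t}/c_t^2\le5nr^2/\gamma$, and \eqref{eq:mean2} follows from \eqref{eq:mean}.

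If $\sigma_t^2>2M$, the triangle inequality in $L^2$ for the probability weights $nw_{s,t}^2$, followed by \eqref{eq:cond}, gives
\[
\sigma_t^2/2\le\sigma_t^2-M\le\sqrt{n\delta_{1,t}}\le nc_t/8 .
\]
Hence $w_{s,t}\sigma_t^2/c_t\le1/2$. With $b_s=w_{s,t}X_s^2/c_t$ we then have $|a_{s,t}|\le\max(b_s,1/2)$, and so
\[
g(a_{s,t})-a_{s,t}\le(|a_{s,t}|-1/2)_+\le(b_s-1/2)_+\le b_s^2/2 .
\]
Since $\sum_s\EE b_s^2=(\kappa_t^\dagger+M^2)/(nc_t^2)\le(1+1/\gamma)nr^2$, we again obtain \eqref{eq:mean2}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
This proxy is already additive, so only Step 2 is needed. The variable $Z_{s,t}=q_t\min(w_{s,t}X_s^2,\tilde c_t)/\sigma_t^2$ depends on $X_s$ alone. Its absolute value is at most the right-hand side of \eqref{eq:envelope}, with $\tilde K$ for $K$ and $\xi_s=X_s^2/\sqrt{\EE X_s^4}$. As in \eqref{eq:step2}, with probability at least $1-e^{-z}$,
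\[
\tilde R-\EE\tilde R=\frac1T\sum_{s,t}(Z_{s,t}-\EE Z_{s,t})\le\frac92\,Q\sqrt{\tilde K}\,r .
\]
Since $0\le x-\min(x,\tilde c_t)\le x^2/(4\tilde c_t)$, the mean of the proxy differs from $\sigma_t^2+\delta_{0,t}$ by at most $\tilde\kappa_t^\dagger/(4n\tilde c_t)\le\sigma_t^2\sqrt{\tilde K}\,r/4$. The claim follows.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop1}}]
Let $N\to\infty$ through multiples of $400$, and take $T=N^2$, $\lambda=1$ and $n=m+1=2T$. Put
\[
(\rho,\pi)=\Big(1,\frac1N\Big)\ \text{ if } q=-1,\qquad(\rho,\pi)=\Big(\frac1{4N},\frac1{400}\Big)\ \text{ if } q=1 .
\]
The set $J=\{T+1,\dots,T+\pi n\}$ lies in every window. Let $\sigma_s^2=1-2qN\rho$ for $s\in J$, and $\sigma_s^2=1$ otherwise. Let the $X_s$ be independent and symmetric, with $X_s^2=\sigma_s^2\pm\rho$ equally likely. Then
\[
\kappa_t^\dagger=K=\rho^2,\qquad nc_t=N\rho,\qquad\delta_{0,t}=-2q\pi N\rho,\qquad\delta_{1,t}=2\pi\rho^2 .
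\]
The left-hand side of (C1) equals $20\pi N$. Take $c=21\pi N$. Since $21\le c<N/16$, conditions (C1)--(C3) hold.

On the interval in (C4) we have $|\theta-1|<(N/8+2)\rho$. There $|X_s^2-\theta|$ is below the Huber threshold $N\rho$ for $s\notin J$ and above it for $s\in J$. Hence $\mathcal L_t''=1-\pi>1/2$ on this interval, which proves (C4). Let $\bar Y_t$ be the average of the $X_s^2$ in the window with $s\notin J$. The point
\[
\hat\sigma_t^2=\bar Y_t-\frac{q\pi N\rho}{1-\pi}
\]
lies in the interval and is stationary, so it is the unique minimizer. As $\EE|\bar Y_t-1|\le\rho/\sqrt{(1-\pi)n}\le1/N$,
\[
R-\frac1T\sum_t\frac{\delta_{0,t}q_t}{\sigma_t^2}=\pi N\rho\Big(2-\frac1{1-\pi}\Big)+O_{\PP}(1/N).
\]
The product $\pi N\rho$ equals $1$ or $1/1600$, so this difference converges in probability to a positive constant. Either version of \eqref{eq:printed} would bound it by $C/N+8\pi\rho^2$, which tends to zero. When $q=-1$ we have $K=1$ and $c=21$, the limit is $1$, and $\delta_{1,t}/c_t=4$. This proves the third claim.

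Equal weights are not essential. For each $N$ the data take finitely many values and the conditions hold strictly, so by continuity the example persists for $\lambda<1$ close enough to $1$.
\end{proof}

\end{document}
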